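# A nilpotency criterion for approximate decentralized set-valued state estimation of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued estimators built on $\ell$-complete approximation generally grow exponentially with the memory depth $\ell$. This article asks when that growth can be removed by running finite automata in parallel and intersecting their state sets. The plants are switched linear systems with invertible mode matrices, finitely many inputs, and a state space and measurement cells that are polytopes. The estimate may err by a prescribed widening $\delta>0$ of these polytopes. If the mode matrices generate a virtually nilpotent group, polynomially many automaton states suffice, and for a single mode the number is $O(\ell^3/\delta)$. If they do not, and the plant is stable and reachable, then for almost every input set with sufficiently many elements every such scheme has superpolynomial size, however many automata it uses. In the latter case the size is exponential when the matrix entries are algebraic.

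## I. Introduction

An $\ell$-complete approximation replaces a plant with finitely many external symbols by an automaton that remembers the last $\ell$ of them. Attaching to each automaton state the set of compatible plant states gives a guaranteed estimator whose sets are computed offline [2]. Its weakness is the number of states. Raisch et al. [3], and Bajcinca, Kouhi, Nenchev and Raisch [1], therefore proposed to run several smaller automata and to intersect their sets. In [1], each automaton reads an aggregated signal, and non-deterministic chains yield aggregations for which the intersection is exact. Non-injective transitions are treated in [4]. Both works leave open how far decomposition can lower the complexity.

These constructions retain the exponential growth. In the scheme for input/output machines of [1, Corollary 1], every automaton sees the whole input alphabet $U$, and so has at least $|U|^\ell$ states. Abstractions whose states are mode sequences [5] grow in the same way. Compositional abstractions such as [6] address the state dimension instead, at the price of some conservatism.

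The question here is whether intersection can remove the exponential growth altogether. We keep the fusion rule and the state count of [1], but admit arbitrary finite automata and a tolerance $\delta$. For plants with invertible mode matrices, polytopic state and measurement sets, and no process noise, the answer depends on the group generated by the mode matrices.

- If the group is *virtually nilpotent*, that is, has a nilpotent subgroup of finite index, then a scheme of size polynomial in $\ell$ and $1/\delta$ exists (Theorem 1 and Corollary 1). This covers a single matrix and commuting matrices, and needs no stability. The tolerance is necessary: a scalar plant can require $2^\ell$ states when $\delta=0$.
- If it is not, and the plant is stable under arbitrary switching and reachable, then for almost every sufficiently large input set every scheme has superpolynomial size (Theorem 3). For algebraic entries the size is exponential. The bound covers all signal space decompositions in the sense of [1], [3], [4].

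To our knowledge, neither statement has appeared before. Both concern automata with stored sets, and neither restricts estimators that recompute a polytope online from the measured string.

Several ideas are borrowed. Recovering a number from coarse phases at successive scales underlies phase estimation [7] and modulo converters [8]. Cutting a computation into independent parts by conditioning on its memory is standard for small-space sources [9]. Our Fourier estimate resembles the sum-product argument of [10]. Proposition 1 is in the spirit of the Erdős–Kahane method [11], and Proposition 2 uses a familiar determinant potential [12]. Proposition 3 combines ping-pong [13], an affine quotient as in [14], Mal'cev's words [15] and a recursion of Solovay–Kitaev type [16].

Section II fixes the plants and the notion of accuracy. Section III constructs the scheme. Section IV proves the converse and revisits the two-tank plant of [1].

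As in [1], $w|_{[\tau,t]}$ is the string $w(\tau)\dots w(t)$. Euclidean and operator norms are written $|\cdot|$ and $\|\cdot\|$. The positive constants $c,C$ may change between lines, and never depend on $\ell$, $\delta$ or the estimators. Fourier transforms are $\hat\mu(\eta)=\int\exp(-2\pi i\,\eta\cdot\xi)\,d\mu(\xi)$. The *Fejér density* with parameter $R$ is $\prod_i\sin^2(\pi R\xi_i)/(\pi^2R\xi_i^2)$. It is positive almost everywhere, gives mass at most $C/(Rt)$ to $\{|\xi|>t\}$, and has the transform
$$F_R(\eta)=\prod_i\max(0,1-|\eta_i|/R).$$

## II. Preliminaries

### A. Plants & realizations

Fix nonzero row vectors $h_1,\dots,h_r$ of rank $n$, and put $\|\xi\|_h=\max_i|h_i\xi|$ on $\mathbb R^n$. A *cell* is a set $\{\xi;\ h_i\xi\in I_i,\ 1\le i\le r\}$ with compact intervals $I_i$. The state space $X$ is a cell, and the $h_i$ are scaled so that its intervals have length at most one.

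Each symbol $\omega$ of a finite signal space $W$ carries an invertible map $f_\omega(\xi)=A_\omega\xi+b_\omega$ and a cell $G_\omega$, whose intervals $I_{\omega,i}$ lie in those of $X$. The *affine state machine* $P=(X,W,\Delta,X)$ has the transitions
$$\Delta=\{(\xi,\omega,f_\omega(\xi));\ \xi\in G_\omega,\ f_\omega(\xi)\in X\}.$$
Symbols that label no transition are discarded. For $0\le\delta\le1$, a superscript $\delta$ means that all intervals are extended by $\delta$ at both ends. This defines $I^\delta$, $X^\delta$, $G_\omega^\delta$ and the machine $P^\delta$.

The main instance is the switched plant
$$x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad \sigma(t)\in\{1,\dots,m\},\tag{1}$$
with real invertible $A_1,\dots,A_m$. For a switching string $s$, let $A_s$ be the corresponding transition matrix. A *quantization* of (1) consists of:

- an input set $U=\{u_1,\dots,u_q\}\subset\mathbb R^{n_u}$;
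- a cell $X$ with nonempty interior that is invariant under all modes and inputs;
- measurement cells $G_\nu\subseteq X$, indexed by a finite set $Y$, that cover $X$.

It yields an affine state machine with $W=\{1,\dots,m\}\times U\times Y$. "Almost every $U$" refers to Lebesgue measure on $(\mathbb R^{n_u})^q$. The converse results use two assumptions.

**(A1)** There is $\lambda\in(0,1)$ such that $\|A_s\|\le C\lambda^{j}$ for all $j$ and all switching strings $s$ of length $j$.

**(A2)** With unconstrained inputs, every point of $\mathbb R^n$ can be reached from the origin.

Under (A1), all modes are strict contractions in a suitable polytopic norm. Its large balls are invariant, so every finite $U$ belongs to some quantization.

### B. Local estimators & accuracy

Let $\rho(w)$ be the set of end states of the paths of $P$ labelled by a string $w$, and define $\rho^\delta(w)$ likewise for $P^\delta$. The string is *feasible* if $\rho(w)\ne\emptyset$. We discuss only these predictions, since the current-state estimates of [1] follow from $\chi(w|_{[\tau,t]})=\rho(w|_{[\tau,t-1]})\cap\chi(w(t))$.

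**Definition 1.** A *local estimator* is a deterministic finite automaton over $W$, with a set $S(\zeta)\subseteq\mathbb R^n$ attached to each state $\zeta$, such that $\rho(w)\subseteq S(\zeta(w))$ for every string $w$. Here $\zeta(w)$ is the state reached on reading $w$. Local estimators with indices $k=1,\dots,p$ form an *$(\ell,\delta)$-scheme* if every feasible $w|_{[0,t]}$ satisfies
$$\bigcap_{k=1}^pS_k\big(\zeta_k(w|_{[0,t]})\big)\subseteq\rho^\delta(w|_{[t_0,t]}),\qquad t_0=\max(0,t-\ell+1).\tag{2}$$
The *size* of a scheme is its total number of states. The least size, over all $p$, is denoted by $N(\ell,\delta)$.

The monolithic $\ell$-complete estimator is an $(\ell,0)$-scheme, as is every exact decomposition of it. Missing transitions can be added arbitrarily, since only infeasible strings use them. Clearly $N(\ell,\delta)\ge N(\ell,1)$.

## III. Decentralized scheme based on modular phases

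### A. Distributed state machines

Consider an affine state machine and let $0<\delta\le1$. Let $\kappa$ be the largest number of distinct intervals $I_{\omega,i}$ for a fixed $i$. Let $\gamma(\ell)$ count the pairs $(j,M)$ in which $1\le j\le\ell$ and $M$ is a product of $j$ matrices $A_\omega$. Put
$$L=2\max_\omega\|A_\omega^{-1}\|_h+3,\qquad D=\lceil\ell L/\delta\rceil .$$

Given $w|_{[0,t]}$ and a point $y$, define its backward trajectory by $y(t+1)=y$ and $y(\tau)=f_{w(\tau)}^{-1}(y(\tau+1))$. Fix $\tau$, and set $j=t-\tau+1$ and $M_a=A_{w(\tau+a-1)}\cdots A_{w(\tau)}$. Induction on $j$ gives
$$h_iy(\tau)=h_iM_j^{-1}y-\sum_{a=1}^jh_iM_a^{-1}b_{w(\tau+a-1)}.\tag{3}$$
The sum can take exponentially many values. It will be stored only coarsely, and only modulo $L$.

Introduce one estimator for each $i\in\{1,\dots,r\}$ and each offset $k\in\{0,\dots,\ell-1\}$. It waits during the first $k$ symbols, using at most $\ell$ states with attached set $X$. It then restarts at every time $\tau\equiv k \pmod\ell$. If $\tau$ is its latest restart, its state after reading $w(t)$ is
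$$\zeta=(j,\ M_j,\ I,\ \phi),\qquad I=I_{w(\tau),i}.$$
The *phase* $\phi$ is obtained by rounding each term of the sum in (3) to a nearest multiple of $L/D$ and adding modulo $L$. It takes at most $D$ values, and the next state depends only on $\zeta$ and the next symbol. Attach to $\zeta$ the periodic family of slabs
$$S(\zeta)=\{y\in X;\ h_iM_j^{-1}y-\phi\in I^{\delta/2}+L\mathbb Z\}.$$
The rounding errors add up to at most $\ell L/(2D)\le\delta/2$. Hence, for $y\in X$,
$$h_iy(\tau)\in I\ \Longrightarrow\ y\in S(\zeta)\ \Longrightarrow\ h_iy(\tau)\in I^\delta+L\mathbb Z.\tag{4}$$
The first implication shows that the automaton is a local estimator.

### B. Intersection of the local sets

At time $t$, the latest restarts of the estimators that have stopped waiting are $t_0,\dots,t$. By (4), the intersection of all attached sets contains $\rho(w|_{[t_0,t]})$.

Conversely, let $y$ belong to the intersection. Then $y(t+1)\in X$. Suppose that $y(\tau+1)\in X^\delta$ for some $\tau\ge t_0$, and choose any transition $(\xi,w(\tau),\xi')\in\Delta$. Since $\|y(\tau+1)-\xi'\|_h\le2$, we have
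$$|h_iy(\tau)-h_i\xi|\le L-3\qquad(1\le i\le r).$$
Now $h_i\xi\in I_{w(\tau),i}$, and every translate of $I_{w(\tau),i}^\delta$ by a nonzero multiple of $L$ is at distance at least $L-2$ from $h_i\xi$. The multiple of $L$ on the right of (4) must therefore vanish. Thus $y(\tau)\in G^\delta_{w(\tau)}\subseteq X^\delta$, and backward induction gives $y\in\rho^\delta(w|_{[t_0,t]})$.

The argument also shows how to form the intersection. If the families are processed in order of increasing $j$, the polytope obtained so far meets only one slab of the next family. Minimizing and maximizing $h_iM_j^{-1}y$ over that polytope identifies the slab. We have proved the first main statement.

**Theorem 1.** *For every affine state machine, every $\ell\ge1$ and $0<\delta\le1$, there is an $(\ell,\delta)$-scheme of $r\ell$ local estimators, each with at most*
$$\ell+\kappa\,\gamma(\ell)\,\lceil\ell L/\delta\rceil$$
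*states. For a feasible string, the intersection of their sets is a convex polytope between $\rho(w|_{[t_0,t]})$ and $\rho^\delta(w|_{[t_0,t]})$. It can be found by $2r\ell$ linear programs with $n$ variables and $O(r\ell)$ constraints.*

In a finitely generated virtually nilpotent group, the number of elements of word length at most $\ell$ is bounded by a polynomial in $\ell$ [17]. This bounds $\gamma(\ell)$.

**Corollary 1.** *If the matrices $A_\omega$ generate a virtually nilpotent group, then $N(\ell,\delta)\le C\ell^C/\delta$ for $0<\delta\le1$. If they all coincide, then $N(\ell,\delta)\le3r\kappa L\ell^3/\delta$.*

The last bound does not involve the number of inputs, and $r=n$ when the cells are boxes.

*Example 1:* The dependence on $\delta$ cannot be improved in general. Take $X=[0,6]$, $h_1=1/6$, $G_\omega=X$ and $f_\omega(\xi)=\frac23\xi+\omega$ for $\omega\in\{0,1,2\}$. For strings of length $\ell$,
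$$\rho(w)=[\,b_w,\ b_w+6(2/3)^\ell\,].$$
The $3^\ell$ integers $3^{\ell-1}b_w$ are distinct, because successive reductions modulo $3$ recover the symbols.

In any $(\ell,\delta)$-scheme, shrink each $S(\zeta)$ to the union of the sets $\rho(w)$ over the strings of length $\ell$ leading to $\zeta$. It then has at most $(3/2)^\ell$ components. By (2), every $b_w$ lies at most $6\delta(2/3)^\ell$ to the right of the left end of some component. One left end serves at most $1+2\delta2^\ell$ strings. Consequently,
$$N(\ell,\delta)\ge\frac1{2\delta+2^{-\ell}},$$
and exact estimation requires $2^\ell$ states. ∎

## IV. Space complexity of arbitrary schemes

The estimators of Section III remember a product of mode matrices. We now show that this cost is, in a suitable sense, unavoidable. Let $\Gamma(j)$ be the largest number of products of between one and $j$ matrices $A_\sigma$ whose mutual distances are at least $2^{-j}$. This function is nondecreasing.

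### A. Spreading of inputs & frequencies

The first proposition says that generic inputs spread the state evenly down to very fine scales.

**Proposition 1.** *Assume (A1) and (A2). There are switching strings $\bar s_j$ of length $j$, $j\ge1$, with the following property. Let $\mu_j$ be the law of the state reached from the origin under $\bar s_j$, with independent uniform inputs from $U$. For every $K\ge1$ there is $q_0$ such that, for $q\ge q_0$ and almost every $U$,*
$$\int_{|\eta|_\infty\le2^{Kj}}|\hat\mu_j(\eta)|^2\,d\eta\le Cj^2\qquad(j\ge1),\tag{5}$$
*where $C$ may depend on $U$.*

*Proof:* With unconstrained inputs, the states reachable under a fixed switching string form a subspace. Countably many proper subspaces cannot cover $\mathbb R^n$, so one string $s_*$, say of length $r_*$, reaches every point. Write its end state as $\sum_{i=1}^{r_*}D_iu(i)$. Then $\|\eta\|_*=\max_i|D_i^T\eta|$ is a norm. By (A1), some power $E=A_{s_*}^{k_0}$ satisfies $\|E^T\eta\|_*\le\|\eta\|_*/3$. Let $\bar s_j$ be the suffix of length $j$ of $\cdots s_*s_*$.

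The transform $\hat\mu_j(\eta)$ is a product of $j$ values, one for each time step, of
$$\varphi(z)=q^{-1}\sum_{b=1}^q\exp(-2\pi i\,z\cdot u_b).$$
Among the arguments there occur, at distinct times, vectors $z_a$ with
$$|z_a|=\|(E^T)^a\eta\|_*,\qquad 0\le a<\lfloor j/(r_*k_0)\rfloor .$$
Let $z_0,\dots,z_{k-1}$ be those of norm at least $2$. Since $E$ is invertible, the norms decay at most geometrically. For $1\le|\eta|_\infty\le2^{Kj}$ it follows that $k\ge c\log|\eta|_\infty-C$, with constants depending only on $K$ and the matrices. Since $|z_{a+1}|\le|z_a|/3$, every nontrivial combination of $z_0,\dots,z_{k-1}$ with coefficients in $\{0,\pm1\}$ has norm at least one.

Draw $u_1,\dots,u_q$ independently from the Fejér density with parameter $n_u^{-1/2}$, whose transform vanishes for $|z|\ge1$. Expand $\prod_{a<k}|\varphi(z_a)|^2$ as a sum over pairs of index strings in $\{1,\dots,q\}^k$. If the two strings differ, some $u_b$ is multiplied by a nontrivial combination as above, and the term has mean zero. Hence
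$$\mathbb E|\hat\mu_j(\eta)|^2\le q^{-k}\le q^C|\eta|_\infty^{-c\log q}.$$
Choose $q_0$ with $c\log q_0>n$. The integrals in (5) then have means bounded uniformly in $j$. Their sum with weights $j^{-2}$ is finite almost surely, which gives (5). The Fejér density is positive almost everywhere, so the exceptional set is Lebesgue null. ∎

The second proposition provides a single displacement $v$ such that every frequency able to detect $v$ is scattered by the switching.

**Proposition 2.** *Let $K\ge1$ be an integer, $J=nK+1$ and $T>(1+nJ)^{n/2}$. Let $\mathcal M_0$ be a finite set of at least two $n\times n$ matrices with mutual distances at least $d_0\in(0,1]$, and put $\theta=|\mathcal M_0|^{-1/J}$. There are a nonempty $\mathcal M\subseteq\mathcal M_0$ and a vector $v$ with $|v|=\theta d_0/(T\sqrt{4J+1})$ such that every $\eta$ with $|\eta|_\infty\le T^K$ satisfies at least one of the following:*

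*(i) $|\eta\cdot v|\le\theta$;*

*(ii) every closed unit ball contains $M^T\eta$ for at most $\theta|\mathcal M|$ matrices $M\in\mathcal M$.*

*Proof:* Let $Q_0$ be the identity. Given $\mathcal M_a$ and $Q_a$, look for $\eta_a$ with $|\eta_a|_\infty\le T^K$ that violates (ii) for $\mathcal M_a$ and has $\eta_a^TQ_a^{-1}\eta_a>T^2$. If there is none, stop. Otherwise let $\mathcal M_{a+1}$ consist of the $M\in\mathcal M_a$ with $M^T\eta_a$ in a violating ball, and put $Q_{a+1}=Q_a+\eta_a\eta_a^T$.

Each step multiplies the determinant by $1+\eta_a^TQ_a^{-1}\eta_a$. Therefore
$$T^{2a}\le\det Q_a\le(1+anT^{2K})^n.$$
This is impossible for $a=J$, so the process stops at some $a<J$. Put $\mathcal M=\mathcal M_a$. Then $|\mathcal M|\ge\theta^a|\mathcal M_0|>1$.

Take distinct $M,M'\in\mathcal M$ and $g=(M-M')\xi$ with $|\xi|\le1$ and $|g|=d_0$. For $b<a$ we have $|\eta_b\cdot g|\le2$, whence $g^TQ_ag\le4J+1$. If $\eta$ violates (ii), the stopping rule gives $\eta^TQ_a^{-1}\eta\le T^2$. Cauchy–Schwarz then yields $|\eta\cdot g|\le T\sqrt{4J+1}$. Take $v=\theta g/(T\sqrt{4J+1})$. ∎

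### B. The lower bound

Assume (A1) and (A2), and put $\Lambda=\max_\sigma\|A_\sigma^{-1}\|>1$. Choose integers $C_1\ge3$ and $K$ with
$$(4m\Lambda)^{-1/C_1}>\lambda^{1/2},\qquad K\ge2C_1\log_2(m^2\Lambda).\tag{6}$$
Fix a quantization for which (5) holds. For large $\ell$, set $j=\lfloor\ell/C_1\rfloor$ and $R=2^{Kj}\ge(m^2\Lambda)^\ell$.

Consider local estimators with $N$ states in total, whose intersection has diameter at most $\lambda^{\ell/2}$ after every feasible string of length $\ell$. Only this length will be used. As in Example 1, we may therefore shrink the sets $S(\zeta)$ to finite unions of polytopes in $X$. If $N$ is small, we shall find two distant points that no estimator excludes.

*1) A random trajectory.* Among $\Gamma(j)$ separated products, at least $\Gamma(j)/j$ come from switching strings $s$ of one length $j'\le j$. Suppose for now that there are at least two, so that $m\ge2$. The matrices $M_s=A_{\bar s_j}A_s$ have mutual distances at least $d_0=(2\Lambda)^{-j}$. Proposition 2, with $T=2^j$, gives a subset $\mathcal S$ of these strings, a number $\theta$ and a vector $v$. For large $\ell$, (6) implies
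$$m^{-j}\le\theta\le\big(j/\Gamma(j)\big)^{1/J},\qquad |v|\ge\frac{(4m\Lambda)^{-j}}{\sqrt{4J+1}}>\lambda^{\ell/2}.\tag{7}$$

Put $j_0=\ell-j'-j\ge j$, and make the following choices independently.

- The initial state $x(0)$ is uniform in $X$.
- The switching string is $\bar s_{j_0}\,s\,\bar s_j$, with $s$ uniform in $\mathcal S$.
- The inputs are independent and uniform in $U$ during the first and last parts, and equal $u_1$ during $s$.
- A perturbation $e$ has the Fejér density with parameter $R$.

The output at each time is the first $\nu$, in a fixed order, with $x(t)\in G_\nu$. This produces a feasible string $w$ of length $\ell$. Put $y=x(\ell)+e$. None of these objects depends on the estimators.

Given the modes and inputs, the bounding hyperplanes of $X$ and of the cells $G_\nu$, at all times, pull back to $O(\ell)$ hyperplanes at time zero. The point $x(0)$ is within $\theta$ of one of them with probability at most $C\ell\theta$. Moreover, $|e|>\theta\Lambda^{-\ell}$ has probability at most $C\Lambda^\ell/(R\theta)\le C\theta$. Outside these two events, the trajectory ending at $y$ starts within $\theta$ of $x(0)$ and visits the same cells. Thus
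$$\Pr[y\notin\rho(w)]\le C\ell\theta.\tag{8}$$

*2) The state after the first part.* Write $x^*=x(j_0)=Ax(0)+\beta_0$, where $A=A_{\bar s_{j_0}}$ and $\beta_0$ has law $\mu_{j_0}$. Let $\alpha$ be the density of $x^*$, which is supported in $X$.

Let $x'$ be an independent uniform point of the $1$-neighborhood of $X$. For large $\ell$ we have $\Pr[|A^{-1}e|\le1]\ge1/2$. The density of $x(0)$ is therefore at most $C$ times that of $x'+A^{-1}e$. Hence $\alpha$ is at most $C$ times the density of $Ax'+e+\beta_0$, whose transform has modulus at most $F_R|\hat\mu_{j_0}|$. Since $R\le2^{Kj_0}$, Plancherel's theorem and (5) give
$$\|\alpha\|_2\le C\ell.\tag{9}$$

*3) Cutting the estimator.* The later outputs depend on $x^*$, and this dependence has to be limited. Put $\varepsilon=\theta^{1/(n+1)}$. Divide $X$ into at most $C\varepsilon^{-n}$ measurable pieces of diameter at most $\varepsilon$, and mark one point in each.

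Fix one estimator. Let $z$ record its state after $j_0$ symbols together with the piece containing $x^*$. Then $z$ takes at most $CN\varepsilon^{-n}$ values. Let $\tilde\zeta$ be the final state that the estimator would reach if the remaining outputs were generated from the marked point, with the same modes and inputs. It is a function of $z$, $s$ and the last $j$ inputs.

Given $s$ and these inputs, the two output strings can differ only if $x^*$ is within $\varepsilon$ of one of $O(\ell)$ hyperplanes. This part of $X$ has volume at most $C\ell\varepsilon$. Independence, (9) and Cauchy–Schwarz give
$$\Pr[\tilde\zeta\ne\zeta(w)]\le C\ell^{3/2}\varepsilon^{1/2}.\tag{10}$$

*4) Insensitivity to the displacement.* Split $\alpha=\sum_z\alpha_z$ according to the value of $z$. Write $x(\ell)=M_sx^*+b_s+\beta$, where $b_s$ comes from the inputs during $s$ and $\beta$ has law $\mu_j$. For fixed $z$ and $s$, sort the last input strings by the resulting value $\zeta$ of $\tilde\zeta$. This splits $\mu_j=\sum_\zeta\mu_{z,s,\zeta}$ into nonnegative measures.

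Let $g_\zeta$ be the unnormalized density of $y$ on the event $\tilde\zeta=\zeta$. By independence,
$$\hat g_\zeta(\eta)=F_R(\eta)\sum_z\mathbb E_s\Big[\exp(-2\pi i\,\eta\cdot b_s)\,\hat\alpha_z(M_s^T\eta)\,\hat\mu_{z,s,\zeta}(\eta)\Big].$$
Cauchy–Schwarz and $F_R^2\le F_R$ yield
$$|\hat g_\zeta|^2\le\Phi\,F_R\sum_z\mathbb E_s|\hat\mu_{z,s,\zeta}|^2,\qquad \Phi(\eta):=\sum_z\mathbb E_s|\hat\alpha_z(M_s^T\eta)|^2.\tag{11}$$
We claim that
$$|1-\exp(-2\pi i\,\eta\cdot v)|^2\,\Phi(\eta)\le C\theta\ell^2\qquad(|\eta|_\infty\le R).\tag{12}$$

In case (i) of Proposition 2, this follows from $\Phi\le\sum_z\|\alpha_z\|_1^2\le1$. In case (ii), fix a smooth compactly supported $\psi$ equal to one on $X$. Then $\hat\alpha_z=\hat\alpha_z*\hat\psi$, so $|\hat\alpha_z|^2\le C\,|\hat\alpha_z|^2*|\hat\psi|$. Cover $\mathbb R^n$ by a lattice of unit balls. Property (ii) and the rapid decay of $\hat\psi$ give $\mathbb E_s|\hat\psi(M_s^T\eta-\eta')|\le C\theta$ for every $\eta'$. Thus
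$$\Phi(\eta)\le C\theta\sum_z\|\alpha_z\|_2^2\le C\theta\|\alpha\|_2^2,$$
and (9) proves (12).

For a nonnegative measure $\mu$, the integral $\int F_R|\hat\mu|^2$ equals the integral of the Fejér density at $\xi-\xi'$ against $d\mu(\xi)\,d\mu(\xi')$. It is therefore superadditive in $\mu$. By (5), for all $z$ and $s$,
$$\sum_\zeta\int F_R|\hat\mu_{z,s,\zeta}|^2\le\int F_R|\hat\mu_j|^2\le C\ell^2.$$
Combining this with (11), (12) and Plancherel's theorem, we obtain
$$\sum_\zeta\|g_\zeta-g_\zeta(\cdot-v)\|_2^2\le CN\varepsilon^{-n}\theta\ell^4=CN\varepsilon\ell^4.\tag{13}$$

*5) Conclusion.* There are at most $N$ sets $S(\zeta)$, all contained in $X$. By (13) and Cauchy–Schwarz,
$$\big|\Pr[y+v\in S(\tilde\zeta)]-\Pr[y\in S(\tilde\zeta)]\big|\le\sum_\zeta\int_X|g_\zeta-g_\zeta(\cdot-v)|\le CN\ell^2\varepsilon^{1/2}.$$
Recall that $\rho(w)\subseteq S(\zeta(w))$. With (8) and (10), it follows that $S(\zeta(w))$ contains both $y$ and $y+v$, except with probability $CN\ell^2\varepsilon^{1/2}$.

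There are at most $N$ estimators, and by (7) their intersection never contains both points. Hence $CN^2\ell^2\varepsilon^{1/2}\ge1$, and
$$N\ge c\,\ell^{-1}\theta^{-1/(4n+4)}\ge c\,\ell^{-2}\,\Gamma(j)^{1/(J(4n+4))}.$$
If step 1 provides only one string, then $\Gamma(j)\le j$ and the final bound is trivial. Lastly, for strings of length $\ell$, (A1) bounds the diameter of $\rho^1(w)$ by $C\lambda^\ell$. For large $\ell$, every $(\ell,1)$-scheme therefore meets the diameter requirement. This establishes the following result.

**Theorem 2.** *Assume (A1) and (A2). There are $q_0$ and $C_1$, depending only on the matrices in (1), with the following property. For every $q\ge q_0$, almost every $U$, and every quantization with input set $U$, there is $c>0$ such that*
$$N(\ell,1)\ge c\,\ell^{-2}\,\Gamma(\lfloor\ell/C_1\rfloor)^c$$
*for all large $\ell$. The bound holds even if the intersection is only required to have diameter at most $\lambda^{\ell/2}$ after feasible strings of length $\ell$.*

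### C. Growth of separated products

It remains to relate $\Gamma$ to the group $\mathcal G$ generated by $A_1,\dots,A_m$. Counting distinct products is not enough, because products of real matrices can be extremely close without being equal. Standard facts on algebraic groups are used below; see [18].

**Proposition 3.** *If $\mathcal G$ is not virtually nilpotent, then $\log\Gamma(j)/\log j\to\infty$. If, in addition, the entries of the $A_\sigma$ are algebraic, or $\mathcal G$ is Zariski dense in $GL_n$, then $\Gamma(j)\ge2^{cj}$ for large $j$.*

*Proof:* Suppose first that the entries are algebraic. Okniński and Salwa [19] proved that a finitely generated semigroup of invertible matrices either generates a virtually nilpotent group or contains a free semigroup on two generators. There are thus at least $2^{cl}$ distinct products of length at most $l$, for large $l$. Multiply a nonzero entry of the difference of two of them by the $l$-th power of a common denominator. The result is an algebraic integer in a fixed number field. Its conjugates have modulus at most $C^l$, and their product has modulus at least one. The entry therefore has modulus at least $C^{-l}$, which gives the exponential bound.

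Now let the entries be arbitrary. The Zariski closure of the semigroup of products is a group containing $\mathcal G$. Its identity component $\mathbf H$ has finite index and so is not nilpotent. The products lying in $\mathbf H$ form a Zariski dense subsemigroup $\Pi$ of $\mathbf H$. We choose a rational representation $\pi$ of $\mathbf H$ as follows.

- *Affine case.* If $\mathbf H$ is solvable, it is the semidirect product, over $\mathbb C$, of a torus and a unipotent group. The torus acts nontrivially on that group, and hence on its abelianization. Projecting onto a line of nontrivial weight gives a homomorphism $\pi$ onto the group of maps $z\mapsto az+b$ of $\mathbb C$. Call $a$ the multiplier.
- *Adjoint case.* Otherwise the real Lie algebra of $\mathbf H$ has a simple quotient $\mathfrak s$, and $\pi$ is the adjoint action on $\mathfrak s$. By Zariski density, $\pi(\Pi)$ acts irreducibly. All its determinants equal one.

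The entries of $\pi(g)^{\pm1}$ are polynomials in those of $g$ and $g^{-1}$. For $g,g'\in\Pi$ of length at most $l$, this gives
$$\|\pi(g)^{\pm1}-\pi(g')^{\pm1}\|\le C^l\|g-g'\|.\tag{14}$$
It suffices, then, to separate elements of $\pi(\Pi)$ or their inverses. The length of such an element will mean the length of a product representing it.

*Case 1: some $a\in\pi(\Pi)$ has a multiplier, respectively an eigenvalue, of modulus different from one.*

In the affine case, pass to the semigroup of inverses if necessary. Then $a$ has an attracting fixed point $o$ on the Riemann sphere with basin $\mathbb C$, and some element $b$ has $bo\ne o$.

In the adjoint case, let $o$ be the sum of the generalized eigenspaces of $a$ for eigenvalues of modulus greater than one, and let $o'$ be the sum of the others. Both are nonzero. On the Grassmannian, $o$ attracts every subspace complementary to $o'$. The conditions $bo\ne o$ and $bo\cap o'=0$ define nonempty Zariski open subsets of the connected group $\pi(\mathbf H)$. Some $b\in\pi(\Pi)$ therefore satisfies both.

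In either case, $o$ and $bo$ lie in a chart, $\mathbb C$ or $\mathrm{Hom}(o,o')$, centered at $o$, on which $a$ is linear with spectral radius below one. Take a closed ball in this chart with both points in its interior. For large $k$, the maps $a^k$ and $ba^k$ send the ball into disjoint compact subsets of itself. Their inverses are Lipschitz on the sphere or Grassmannian. Hence the $2^l$ compositions of $l$ such maps send $o$ to points at least $C^{-l}$ apart. The corresponding matrices and their inverses have norm at most $C^l$, so the matrices are also $C^{-l}$ apart. By (14), $\Gamma$ grows exponentially.

*Case 2: all these moduli equal one.*

In the affine case, the multipliers form an infinite, hence dense, subsemigroup of the circle. Put $d(g,g')=|g(0)-g'(0)|$ if the multipliers agree, and $d(g,g')=\infty$ otherwise.

In the adjoint case, the traces on $\pi(\Pi)$ are bounded. By irreducibility, the algebra spanned by $\pi(\Pi)$ is simple, so its trace form is nondegenerate. Pairing with a basis taken from $\pi(\Pi)$ shows that $\pi(\Pi)$ is bounded. Its closure is therefore a compact group $\mathcal K$. Compact real linear groups are algebraic, so Zariski density shows that $\mathcal K$ has Lie algebra $\mathrm{ad}\,\mathfrak s$. Put $d(g,g')=\|g-g'\|$, using a $\mathcal K$-invariant inner product. If $\mathcal G$ is Zariski dense in $GL_n$, this situation cannot occur, because $\mathfrak s=\mathfrak{sl}_n(\mathbb R)$ is not compact. Case 1 then gives the exponential claim.

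In both situations, $d$ is invariant under left and right multiplication. Call $d(g,g')$ the *gap* of a pair, and consider the operation
$$(g,g')\mapsto(gbg',\ g'bg).\tag{15}$$
For a finite positive gap, put $h=g^{-1}g'$. The operation multiplies the gap by $\Psi_h(bg)$, where
$$\Psi_h(f)=d(fh,hf)/d(h,1).$$
In the affine case, $\Psi_h(f)$ is the distance of the multiplier of $f$ from $1$. In the adjoint case, it is $\|fZ-Zf\|$ with $Z=(h-1)/\|h-1\|$. Thus $\Psi_h$ is a $2$-Lipschitz function on the circle or on $\mathcal K$, and it vanishes at the identity.

Its maximum over the identity component is at least some fixed $\epsilon_0\in(0,1)$. This is clear on the circle. On $\mathcal K$ it holds for all $h$ near $1$, because $Z$ then approaches the unit sphere of the Lie algebra, whose center is trivial.

Fix an initial pair in $\pi(\Pi)$ with finite positive gap $d_0$. In the affine case take $(ab,ba)$ with noncommuting $a,b$. In the adjoint case take two distinct, sufficiently close elements.

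Fix an integer $D$ with $8^{-D}\le\epsilon_0$, and put $\epsilon_1=\epsilon_08^{-D}/2$. Choose finitely many elements of $\pi(\Pi)$ that give an $\epsilon_1/8$-net of the circle or of $\mathcal K$. For any $\epsilon\in[\epsilon_1,\epsilon_0]$, connectedness shows that $\Psi_h$ takes the value $3\epsilon/4$. Right translates of a net are nets. Consequently, for every pair with gap in $(0,d_0]$, some $b$ in the net makes (15) multiply the gap by a factor in $[\epsilon/2,\epsilon]$. A common length bound $l$ for the pair becomes $2l+C_D$, where $C_D$ denotes constants depending on $D$.

Repeating this with $\epsilon=8^{-D}$ gives pairs with gaps $d_i$ and lengths at most $C_D2^i$, where $d_{i+1}/d_i\in[8^{-D}/2,8^{-D}]$. For $k\ge1$, put $t_k=\epsilon_0d_08^{-k}$ and take the largest $i$ with $\epsilon_0d_i\ge t_k$. Then $i\le k/D$ and $t_k/d_i\in[\epsilon_1,\epsilon_0]$. One more step gives a pair with gap in $[t_k/2,t_k]$ and length at most $C_D2^{k/D}$.

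Choose one member of each of these pairs for $k=1,\dots,l$, and multiply them in order. This gives $2^l$ products of length at most $C_D2^{l/D}$. By invariance of $d$, two products whose choices first differ at $k$ have distance at least
$$t_k/2-\sum_{k'>k}t_{k'}\ge t_k/2-t_k/7\ge t_l/3 .$$
By (14), $\Gamma(\lceil C_D2^{l/D}\rceil)\ge2^l$ for large $l$. Hence $\liminf\log\Gamma(j)/\log j\ge D$, and $D$ can be arbitrarily large. ∎

Corollary 1, Theorem 2 and Proposition 3 together prove the main result.

**Theorem 3.** *Let the plant (1), with invertible mode matrices, satisfy (A1) and (A2). Let $\mathcal G$ be the group generated by these matrices.*

*(i) If $\mathcal G$ is virtually nilpotent, then every quantization satisfies $N(\ell,\delta)\le C\ell^C/\delta$ for $0<\delta\le1$.*

*(ii) Otherwise there is $q_0$ such that, for every $q\ge q_0$, almost every input set $U$ of $q$ elements, every quantization with this input set, and every $\delta\in[0,1]$,*
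$$\log N(\ell,\delta)/\log\ell\to\infty\qquad(\ell\to\infty).$$

*(iii) In the situation of (ii), $N(\ell,\delta)\ge2^{c\ell}$ for large $\ell$ if the mode matrices have algebraic entries or $\mathcal G$ is Zariski dense in $GL_n$.*

*In particular, for fixed $\delta\in(0,1]$, schemes of size polynomial in $\ell$ exist for every quantization if and only if $\mathcal G$ is virtually nilpotent.*

*Example 2:* Some condition on the inputs is needed in (ii). Suppose that the sets $\rho(\omega)$, $\omega\in W$, are pairwise disjoint. This happens, for a suitable $X$, with one input, one output symbol, distinct vectors $B_\sigma u_1$ and any sufficiently small mode matrices.

Use $\ell$ estimators that restart as in Section III, but store only the age $j$ and the symbol read at the restart. Attach the union of $\rho(w)$ over the strings of length $j$ beginning with that symbol. Every plant state has at most one incoming transition, so backward paths are unique and the intersection is exact. Hence $N(\ell,0)\le(1+|W|)\ell^2$. ∎

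*Example 3:* Exponential size also occurs with rational data and a uniform input grid. For odd $Q\ge3$, let all $B_\sigma$ be the identity and take
$$A_1=\frac{Q-1}{2Q}\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad A_2=A_3^T=\frac14\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad U=\{0,\dots,Q-1\}^2 .$$
We may take $\lambda=1/2$, and $\Lambda$ does not depend on $Q$. So $K$ in (6) can be chosen independently of $Q$.

Let $\bar s_j$ be the constant mode $1$. As in Example 1, the $Q^{2j}$ input strings lead to distinct points of $Q^{1-j}\mathbb Z^2$. By Parseval's identity, the integral of $|\hat\mu_j|^2$ over $|\eta|_\infty\le Q^{j-1}/2$ equals $Q^{-2}$. Thus (5) holds once $Q>2^K$, and Section IV-B uses no other property of $U$ or $\bar s_j$. Since $A_2$ and $A_3$ generate a free semigroup, $N(\ell,1)$ grows exponentially. ∎

### D. Numerical example

The two-tank plant of [1] has the identity as input matrix, the input set $U=\{1,7,14\}^2$, and
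$$A_1=\begin{bmatrix}0.4&0.25\\0.25&0.4\end{bmatrix}.$$
We use the invariant box $X=[0,40]^2$. Each level is measured in the intervals $[0,10]$, $[10,20]$ and $[20,40]$, the last of which extends the top interval of [1]. Then $r=2$, $\kappa=3$, $L=49/3$ and $\gamma(\ell)=\ell$.

Take $\ell=20$ and $\delta=0.01$, so that each interval is widened by $0.4$ level units at both ends. Theorem 1 gives $40$ estimators with fewer than $8\cdot10^7$ states in total. All input strings are feasible, so any $\ell$-complete automaton that sees the input has at least $9^{20}>10^{19}$ states. This includes the local automata of [1], which in return need no tolerance.

Now add a valve. Closing the connecting pipe gives a second mode matrix equal to $0.65$ times the identity. It commutes with $A_1$, and the size remains polynomial. Closing the outlet of the first tank instead gives
$$A_2=\begin{bmatrix}0.75&0.25\\0.25&0.4\end{bmatrix}.$$
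Both $A_1$ and $A_2$ are symmetric with distinct eigenvalues in $(0,1)$, so (A1) holds, and (A2) is immediate. If they generated a virtually nilpotent group, the Lie–Kolchin theorem would give positive powers of them a common eigenvector. It would be an eigenvector of $A_1$ and $A_2$ themselves. But the eigenvectors $(1,\pm1)^T$ of $A_1$ are not eigenvectors of $A_2$.

By Theorem 3(iii), this valve forces exponential size for almost every sufficiently large input set. The theorem does not decide the particular nine inputs above.

## V. Conclusions

Parallel automata fused by intersection can reproduce an $\ell$-complete estimator, up to any prescribed tolerance, with polynomially many states. This holds for affine state machines whose invertible matrices generate a virtually nilpotent group. For stable and reachable switched plants, the same condition is necessary if polynomial size is to be achieved for every quantization.

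The lower bound holds for almost every large input set and for the explicit grid of Example 3. Whether it holds for all sufficiently fine grids remains open. It also uses the requirement, met by the $\ell$-complete estimator, that the accuracy be reached after $\ell$ steps. Estimators with arbitrarily long transients, and plants with process noise or nonlinear modes, are not covered.
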